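# Fault-Tolerant Finite-State Automata in Recurrent Neural Networks at Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omlin and Giles implemented a deterministic finite-state automaton (DFA) with $n$ states in a second-order recurrent neural network (SORNN) that survives $k$ stuck-at-zero faults, using $(k+1)(n+1)$ neurons. They concluded that such tolerance requires replication. We show that the cost of the faults can be added to the size of the network instead of multiplying it. Our networks read one symbol per step and answer correctly at every step, while an adversary overwrites a new set of $k$ neurons at every step. For arbitrary alphabets, $O(n+k)$ neurons suffice. For $m$ input symbols and any integer $t\ge1$, we need at most $m^{O(t)}\sqrt n+m^{O(1)}n^{1/t}k$ neurons. For a fixed alphabet and polynomially bounded integer weights, the optimal size is therefore $\Theta(\sqrt n+k)$ whenever $k\le n^{1/2-\varepsilon}$ or $k\ge n^{1/2+\varepsilon}$. In the remaining range we determine it up to a factor $2^{O(\sqrt{\log n})}$.

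## 1 INTRODUCTION

A recurrent network that implements an automaton must preserve its state indefinitely, so a single fault can spoil all later answers. The classical remedy is replication with voting [18]. Omlin and Giles [12] applied it to SORNNs and asked whether a denser state code could be cheaper. Their main theorem says that, for constant-weight codes with disjunctive transitions, tolerance to $k-1$ dead neurons requires more than $kn$ neurons. We show that this limitation comes from the class of codes and does not hold for SORNNs in general.

Much smaller networks are known when there are no faults. For binary input, Alon, Dewdney and Ott [1] used $O(n^{3/4})$ threshold neurons. Horne and Hush [8] and Indyk [9] reached $O(\sqrt n)$ with a constant number of layers or steps per symbol, which is optimal for polynomially bounded weights. Replicating these networks costs order $k\sqrt n$ neurons. We know of no earlier general bound in which $k$ does not multiply a power of $n$. Cotteret et al. [5] embed automata in attractor networks and give numerical evidence of robustness and of nearly quadratic capacity, but no worst-case guarantee.

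Codes can replace replication in other models. Self-correcting circuits compute arbitrary Boolean functions at asymptotically no extra cost, using some reliable gates [2, 16]. Spielman [15] computes on encoded data. Anshu et al. [3] tolerate $N^{1-o(1)}$ adversarial faults per step on $N$ bits, with slowdown $2^{O(\log^{2/3}N)}$. Gay and Jeronimo [7] tolerate a constant fraction of faults in quantum circuits, given noiseless classical control and a sequential simulation. These results do not yield ours. Gates of bounded fan-in cannot hold a general transition table in $o(n)$ units, and our network must keep pace with its input, using fixed weights and no reliable neuron.

We prove that $O(\sqrt n)$ neurons, the optimal order without faults, already tolerate $n^{1/2-\varepsilon}$ faults per step. With $n^{1/2+\varepsilon}$ or more neurons, a constant fraction of the network may fail at every step.

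Sections 2 and 3 define the networks and the faults. Section 4 gives the design with $O(n+k)$ neurons. Section 5 studies errors in layered circuits, and section 6 uses such circuits to simulate a DFA with weights that change from round to round. Section 7 converts that simulation into a SORNN and proves the main theorem. Lower bounds follow in section 8, and section 9 compares the designs and lists what remains open.

## 2 AUTOMATA AND NETWORKS

A DFA $M=\langle\Sigma,Q,q_1,F,\delta\rangle$ has $n=|Q|\ge2$ states and $m=|\Sigma|\ge2$ symbols. We extend $\delta$ to strings and write $q^{(\tau)}$ for the state after the input $a_1\dots a_\tau$. A *blank* is a symbol that fixes every state.

With one-hot input, a SORNN with $N$ neurons evolves from a Boolean initial state by

$$S_i^{(\tau+1)}=h\Big(\theta_i+\sum_jW_{ij\,a_{\tau+1}}S_j^{(\tau)}\Big).\tag{1}$$

The argument of $h$ is the *net input*. The discriminant $h$ is either the sigmoid $1/(1+e^{-z})$ or the step function $[z>0]$, where brackets denote truth values. A single output neuron cannot be protected, so we use a fixed set of *response neurons*. The network accepts at time $\tau$ if more than half of them exceed $1/2$.

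A *logic gate* has integer weights and a half-integer threshold, all multiplied by 4. Its net input has absolute value at least 2 on every Boolean vector.

Norms are Euclidean for vectors and spectral for matrices. Distances between words are Hamming distances. Implied constants are absolute unless we say otherwise.

## 3 FAULT MODELS

**Definition 3.1** *At each time $\tau\ge0$, an adversary who knows the network and the input chooses at most $k$ neurons. Each chosen neuron either has its output replaced by 0 or 1, or computes with some of its weights set to zero. A network is a $k$-tolerant implementation of $M$ if, under every such adversary and at every time $\tau$, it accepts exactly when $q^{(\tau)}\in F$.*

The stuck-at-zero faults of [12], in neurons and in weights, are the special case in which the faults never move. It is convenient to analyze a purely Boolean model.

**Definition 3.2** *A loose run is a sequence of Boolean states that starts within distance $k$ of the initial state and obeys the following rule at each step, except at $k$ or fewer neurons: the output is 1 if the net input is at least $1$, and 0 if it is at most $-1$. A network is $k$-safe if its vote is correct at all times in all loose runs.*

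**Lemma 3.1** *Suppose a $k$-safe network has $N$ neurons and real weights and biases bounded by $w\ge1$. Then there is a network with $N$ neurons and integer weights and biases bounded by $(2Nw)^{O(1)}$ that is $k$-tolerant for both discriminants. It remains so under relative perturbations of size $(2Nw)^{-O(1)}$ of all weights and biases.*

Proof: Multiply all parameters by $N+2$. Round each weight to a nearest even integer and each bias to a nearest odd integer. Rounding moves the net input on a Boolean vector by at most $N+1$, so net inputs that had absolute value at least 1 keep their signs. Hence every faulty run of the rounded step network is a loose run of the original. All its net inputs are odd, even when weights are deleted.

Let $w'$ bound the rounded parameters and put $\eta=1/(8(N+1)w')$. If the state is within $\eta$ of a Boolean vector in every coordinate, and the parameters have relative error at most $\eta$, then each net input moves by at most $1/4$. Multiply all parameters by $\lceil2\ln(1/\eta)\rceil$. The next outputs are then within $\eta$ of those of the unperturbed step network. By induction this holds at all times, so the votes agree. ∎

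## 4 A DESIGN OF LINEAR SIZE

### 4.1 Table Lookup

We store tables by the pseudo-inverse rule [13] and, as in Newman's analysis of associative memories [11], allow a few residual errors. A table with many similar columns has a large norm and amplifies errors. We therefore give its entries random signs and read their absolute values.

We use two standard facts [17, Theorems 4.4.5 and 4.6.1]. Let $Z$ be an $r\times r'$ matrix with independent mean-zero entries in $[-1,1]$. There is an absolute constant $C_0$ such that, for $s>0$, each of the following holds with probability at least $1-2e^{-s^2}$:

$$\|Z\|\le C_0(\sqrt r+\sqrt{r'}+s),\tag{2}$$

$$\sigma_{\min}(Z)\ge\sqrt r-C_0(\sqrt{r'}+s)\quad\text{if the entries are uniform signs.}\tag{3}$$

For $R$ a power of two and $v\in\mathbb F_2^{\log_2R}$, the *Walsh word* $\omega_v\in\{0,1\}^R$ lists the inner products of $v$ with all vectors. Thus $\omega_{v+v'}=\omega_v\oplus\omega_{v'}$.

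**Lemma 4.1** *There is a constant $0<\alpha\le1/2$ with the following property. If $R$ is a power of two and $1\le D\le\alpha R$, there are addresses $x_1,\dots,x_D\in\{0,1\}^R$ such that every table $U\in\{0,\dots,K\}^{R'\times D}$ with $R'\le R$ has a matrix $W$ satisfying:*

*(a) $|(Wx_j)_l|=U_{lj}$ for all $l$ and $j$.*

*(b) $\|W\|=O(K)$.*

*(c) If $K=1$ and $u\in\{0,1,2\}^R$ differs from $x_j$ in $e\le\alpha R$ places, then at most $e/2$ entries of $W(u-x_j)$ exceed $1/4$ in absolute value.*

*Properties (a) and (b) can also be obtained with any distinct nonzero Walsh words as addresses.*

Proof: Let $X$ be a random $(R/2)\times D$ sign matrix. For small $\alpha$, inequality (3) with $s=2$ gives $\sigma_{\min}(X)\ge\sqrt R/2$. There are at most $(\mathrm e/\alpha)^{\alpha R}$ sets of $\lfloor\alpha R\rfloor$ rows. Apply (2) to each with $s^2=\alpha R\ln(\mathrm e/\alpha)+4$. All these submatrices then have norm at most $\eta\sqrt R$, where

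$$\eta=C_0\big(2\sqrt\alpha+\sqrt{5\alpha\ln(\mathrm e/\alpha)}\big).$$

The total failure probability is at most $4\exp(-4)<1$, so we can fix such an $X$.

For the $j$th column $\xi_j$ of $X$, put $x_j=((\mathbf 1+\xi_j)/2,(\mathbf 1-\xi_j)/2)$. The matrix $\Pi=(X^TX)^{-1}X^T[I,-I]$ sends $x_j$ to the $j$th unit vector and has norm at most $3/\sqrt R$. If $v$ has at most $\alpha R$ nonzero entries, then $\|\Pi v\|\le6\eta\|v\|/\sqrt R$.

By (2), some choice of signs for the entries of $U$ gives a matrix $\tilde U$ of norm at most $4C_0K\sqrt R$. Then $W=\tilde U\Pi$ satisfies (a) and (b). In (c) we have $\|u-x_j\|^2\le4e$, so

$$\|W(u-x_j)\|^2\le(24C_0\eta)^2\cdot4e\le e/32$$

when $\alpha$ is small enough. This proves (c).

For Walsh addresses, let $\Pi$ have the rows $(2/R)(2\omega_v-\mathbf 1)^T$. By orthogonality it sends the addresses to the unit vectors and has norm $2/\sqrt R$. ∎

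A *binary lookup* reads a table with $K=1$ by giving row $l$ a pair of gates with net inputs

$$4(Wu)_l-2\qquad\text{and}\qquad-4(Wu)_l-2.\tag{4}$$

At $u=x_j$ both have absolute value at least 2, and the two outputs sum to $U_{lj}$. If $(Wu)_l$ moves by at most $1/4$, both keep their signs and have absolute value at least 1.

### 4.2 Network Construction

**Lemma 4.2** *Consider a DFA with $D$ states over any alphabet, and a map $o$ from its states to $\{0,1\}^J$. There is a network with $O(D+J+k)$ neurons and parameters of size $O(1)$ that contains $J$ pairs of neurons with the following property. In every loose run and at every time $\tau$, the vector of pair sums differs from $o(q^{(\tau)})$ in at most $2k$ places.*

Proof: Let $R$ be the least power of two with $\alpha R\ge D+J+2k$. Use $R$ further pairs, whose sums $u$ should equal the address of the current state. Initialize all pairs correctly. On symbol $a$, the pairs perform the binary lookups $x_q\mapsto x_{\delta(q,a)}$ and $x_q\mapsto o(\delta(q,a))$. The biases in (4) do not depend on $a$, as (1) requires.

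If $u$ has $e\le2k$ errors, then by lemma 4.1(c) each result has at most $e/2+k\le2k$ errors. The claim follows by induction. ∎

**Theorem 4.1** *Every DFA with $n$ states, over any alphabet, has a $k$-tolerant implementation with $O(n+k)$ neurons.*

Proof: Let $o(q)$ consist of $J=10k+1$ copies of $[q\in F]$. The response neurons are the $J$ output pairs and $J$ neurons with constant output 1. The number of active response neurons is within $5k<J/2$ of $2J$ in an accepting state, and of $J$ otherwise. The vote among these $3J$ neurons is therefore correct. Apply lemma 3.1. ∎

## 5 FAULTS IN LAYERED CIRCUITS

### 5.1 Error Propagation

A *layer* $(A,\theta)$ gives its gates the net inputs $Ay+\theta$, where $y$ is a Boolean vector. It has *gain* $\Lambda\ge1$ if $\|A\|\le\Lambda$ and all $|\theta_x|\le\Lambda$. A *circuit* is a sequence of layers.

Let $f\ge0$ be real. In an *$f$-run*, all outputs are Boolean and all but at most $f$ gates of each layer obey the rule of definition 3.2. A circuit is *firm* on $y$ if all net inputs in its fault-free evaluation on $y$ have absolute value at least 2. Circuits of logic gates are firm on every input.

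**Lemma 5.1** *Let a circuit of depth $d$ and gain $\Lambda$ be firm on $y$. Every $f$-run on an input within distance $e$ of $y$ ends within distance $\Lambda^{2d}(e+df)$ of the fault-free output on $y$.*

Proof: Changing $e$ inputs of a layer moves its net inputs by a vector of squared norm at most $\Lambda^2e$. At most $\Lambda^2e$ of them move by more than 1, so at most $\Lambda^2e+f$ outputs change. Repeat for each layer. ∎

Inside circuits we follow each pair (4) by an OR gate. A binary lookup then has depth 2 and constant gain, and it is firm on addresses. With the addresses $x_j$, it turns $e\le\alpha R$ errors into at most $e/2+2f$.

### 5.2 Error Reduction

The next lemma is one round of majority decoding for Gallager's codes [6], analyzed by expansion as in Sipser and Spielman [14]. We prove it to obtain explicit parameters at every length.

**Lemma 5.2** *Let $\ell$ and $\Delta\ge32$ be powers of two. There is an encoding $\{0,1\}^\ell\to\{0,1\}^{2\ell}$ in which each codeword begins with its message, and a depth-2 circuit of logic gates that maps every word at distance $e\le\ell/(256\Delta^4)$ from a codeword to a word within distance $16e/\Delta$ of it. The circuit has width at most $4\Delta^2\ell$. Its weights, thresholds, fan-ins and fan-outs are $\Delta^{O(1)}$.*

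Proof: If $\ell<256\Delta^4$, then $e=0$ and copying suffices. Otherwise choose $\Delta$ independent random partitions of the $2\ell$ coordinates into blocks of size $2\Delta$.

Fix a set of $s\le\ell/(128\Delta^4)$ coordinates and reveal its $\Delta s$ block memberships one at a time. Each falls into a block already met with conditional probability at most $2\Delta s/\ell$. The probability that some such set meets fewer than $(\Delta-2)s$ blocks is thus at most

$$\binom{2\ell}{s}\binom{\Delta s}{2s}\Big(\frac{2\Delta s}{\ell}\Big)^{2s}\le\Big(\frac{41\Delta^4s}{\ell}\Big)^s<3^{-s}.$$

The sum over $s\ge1$ is less than 1. Fix partitions for which no such set exists.

Require even parity in every block. There are $\ell$ blocks, so the solution space has dimension at least $\ell$. After reordering coordinates, every message extends to a solution.

Each block through a coordinate predicts that coordinate as the parity of its other bits. The circuit outputs the majority of the $\Delta$ predictions, with ties resolved to 0. Its first layer compares the sum of the other bits with $1,\dots,2\Delta-1$. Each prediction is an alternating sum of these comparisons, so one more layer takes the majority. The size bounds follow.

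Let $E$ be the set of input errors. We may assume $e=|E|>0$. Let $E'$ be any set of at most $e$ output errors, and put $V=E\cup E'$. Every element of $E'$ lies in at least $\Delta/2$ blocks that contain another element of $V$. A block with $u\ge2$ elements of $V$ has $u\le2(u-1)$. The sum of $u-1$ over all blocks meeting $V$ is at most $2|V|$. Hence $|E'|\Delta/2\le4|V|\le8e$, and $|E'|\le16e/\Delta<e$. Since $E'$ was arbitrary, there are at most $16e/\Delta$ output errors. ∎

## 6 A CLOCKED DESIGN

In this section the DFA has an alphabet $\Gamma$ of $G\ge2$ letters, where $G$ is a power of two and one letter is blank. It also has an output map $o:Q\to\{0,1\}^G$. It reads the letter $\gamma_r$ in *round* $r$, and $\gamma_r$ is blank for $r\le0$. Each round is executed by a circuit of constant depth, which may depend on a clock and on recent letters.

We split the state into a row index and a column index. One lookup retrieves an encoded column of the transition table. Later rounds narrow it down to the required row, and the data remain encoded throughout. Letters keep arriving meanwhile, so the column contains the results for all possible continuations.

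### 6.1 Nested Encoding

Fix $t\ge3$. Let $b=2^\beta$ be the least power of two with $b\ge n^{1/(2t)}$, and put

$$B=bG,\qquad P=2t-2.$$

After adding unreachable states, identify $Q$ with the pairs $(i,j)$ of $t$-digit strings in base $b$. Note that $b^t\le2^t\sqrt n$.

For each $w\in\Gamma^P$, each three-digit string $\iota$ and each $j$, we form a tree $T(w,\iota,j)$ of depth $P-1$. A node of depth less than $t-3$ has $B$ children, indexed by a digit and a letter. Every other internal node has $G$ children, indexed by a letter.

The path to a node of depth $t-3+s$, where $1\le s\le t$, determines a string $u$ of letters and a $t$-digit string $i$ beginning with $\iota$. Put $p=\delta((i,j),w)$. The *label* of this node consists of the $s$th digits of the two halves of $p$, together with $o(\delta(p,u))$. All other labels are zero. Pad the labels to a power-of-two length $\ell_*$ with

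$$2\beta+G\le\ell_*\le4\beta G\le2B.$$

Put $\Delta=512B$ and $\mu=1/(2048\Delta^4)$. The *word* of a leaf is its label. At a node with $a$ children, concatenate the children's words, append an equally long string of copies of the label, and encode the result by lemma 5.2. We use one code for each length. The node's word is $4a$ times as long as a child's word, so the root word has length

$$\ell=\ell_*\,b^{t-3}(4G)^{2t-3}.$$

Let $R$ be the least power of two with $R\ge2G^2b^3\ell/(\alpha\beta)$. Then

$$b^t\le\alpha R,\qquad B^2\ell\le R=O(B^3\ell),\qquad R\le G^{O(t)}\sqrt n.\tag{5}$$

Fix addresses $x_v\in\{0,1\}^R$ for the $t$-digit strings $v$ by lemma 4.1.

Call a circuit *admissible* if it has constant depth, width $O(R)$ and gain $B^{O(1)}$. A constant number of admissible circuits can be combined in series or in parallel. A layer of logic gates whose weights, thresholds, fan-ins and fan-outs are $B^{O(1)}$ has gain $B^{O(1)}$, because $\|A\|^2$ is at most the product of the largest absolute row and column sums. Values needed later are copied from layer to layer, which adds at most $f$ errors per layer.

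### 6.2 Intended Dynamics

An *engine* has two *registers* of $R$ bits and a *data field* of $\ell$ bits. Its rounds cycle through the phases $0,\dots,P-1$. In a given cycle, let $p$ be the DFA state after the letter of phase 0, let $(i,j)$ be the state $P$ rounds earlier, and let $w$ be the $P$ letters leading from $(i,j)$ to $p$. The cycle begins with $x_i$ and $x_j$ in the registers.

1. Phase 0 loads the root word of $T(w,i_1i_2i_3,j)$ into the data field.
2. Phase $h\ge1$ moves to the child indexed by the current letter and, if $h\le t-3$, by the digit $i_{h+3}$. It fills the data field with copies of that child's word.
3. In phase $t-3+s$, where $1\le s\le t$, the engine then reads the new label and overwrites digit $s$ in both registers.

At the end of the cycle the registers represent $p$, as the next cycle requires. In the phases $t-2,\dots,2t-3$, the label contains the output of the current DFA state. Errors are always counted against these intended contents.

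### 6.3 Loading and Descent

A column consists of $b^3$ root words, or $b^3\ell$ bits. One gate per bit would lose a factor $\beta$ in (5). We avoid this loss by storing permutations in the weights, an idea that goes back to Lupanov's synthesis of threshold circuits [10].

**Lemma 6.1** *For each $w$ there is an admissible circuit that is firm on every pair $(x_i,x_j)$ and maps it to the root word of $T(w,i_1i_2i_3,j)$.*

Proof: Regard $\iota=i_1i_2i_3$ as an integer below $K=b^3$. Cut the root word into at most $2\ell/\beta$ pieces of $\beta$ bits, padding the last. For a fixed piece and a fixed $j$, let $\varphi(\iota)\in\{0,\dots,b-1\}$ be the value of the piece. List the arguments as $\iota_1,\dots,\iota_K$ in nondecreasing order of $\varphi$, and let $n_v$ count those with $\varphi\le v$.

Over all pieces, the numbers $\iota_u$ and $n_v$ form two tables with columns indexed by $j$. Each has at most $R$ rows and entries at most $K$. Store them by lemma 4.1. If $z$ is an entry of $Wx_j$ and $y$ is an integer affine form in other gates, then $[\,|z|\ge y\,]$ is the OR of two gates with net inputs $4(\pm z-y)+2$. These net inputs have absolute value at least 2.

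A binary lookup on $x_i$ gives each piece its own binary copy of $\iota$. Each piece then computes, in order:

1. the bits $[\iota_u\ge\iota]$ and $[\iota_u\ge\iota+1]$, and from them $e_u=[\iota_u=\iota]$;
2. the bits $[n_v\ge\sum_uu\,e_u]$, which equal $[\varphi(\iota)\le v]$ because the sum is the rank of $\iota$;
3. the bits of $\varphi(\iota)$, each a sum of differences $[\varphi(\iota)\le v]-[\varphi(\iota)\le v-1]$.

Each piece uses $O(K)$ gates, so the width is $O(R)$. The lookup matrices have norm $O(K)$. Apart from copying, the remaining weights form one block per piece, with dimensions and entries $B^{O(1)}$. ∎

**Lemma 6.2** *The move to a child has an admissible circuit with the following property. If the data field has at most $\mu\ell$ errors and the first register has at most $e$, then after any $f$-run the data field has at most $\mu\ell/2+B^{O(1)}(e+f)$ errors.*

Proof: The data field should consist of copies of one codeword. The first layer gives each bit the net input $4\bar y-2$, where $\bar y$ is the average of its position over all copies. This layer has gain 4. Call a position *bad* if more than a quarter of its copies are wrong. At most a fraction $4\mu$ of the positions are bad. The output of the layer is within distance $f$ of an array $y^*$ whose errors all lie in bad positions.

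Next apply the circuit of lemma 5.2 to every copy. This takes width $2\Delta^2\ell=O(R)$. The lemma permits an error fraction $1/(512\Delta^4)=4\mu$. Fault-free evaluation on $y^*$ therefore leaves at most $64\mu\ell/\Delta$ errors.

Finally, write each bit of the selected child, in each copy, to $4a\le4B$ places, so as to refill the field. The letter is known to the circuit. If a digit of $i$ is also needed, a binary lookup on $x_i$ supplies each of the $\ell$ target places with its own $b$ indicators of that digit. An AND layer and an OR layer then make the selection. Fault-free evaluation on $y^*$ and the intended register now leaves at most

$$4B\cdot64\mu\ell/\Delta=\mu\ell/2$$

errors. Everything after the first layer is admissible and firm on this input, so lemma 5.1 completes the proof. ∎

### 6.4 Stable Dynamics

**Lemma 6.3** *Suppose the data field has at most $\mu\ell$ errors. An admissible layer produces $\ell$ copies of every label bit, with at most $f$ errors in total. An admissible circuit performs the register update and turns $e$ register errors into at most $e/2+B^{O(1)}f$, provided that $e+B^{O(1)}f$ is at most a sufficiently small constant times $R$.*

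Proof: Each label bit occupies at least $\ell/(4\ell_*)\ge\ell/(8B)$ places of the data field, of which at most a quarter are wrong. Average these places and use the net input $4\bar y-2$ again. Only faulty gates can err. Different label bits occupy disjoint places, so the gain is at most $4\sqrt{8B}$.

Regard a $t$-digit string $v$ as a vector of $\beta t$ bits. Append a 1 and then zeros to obtain a nonzero vector $\hat v\in\mathbb F_2^{\log_2R}$. Let $v_0$ be $v$ with digit $s$ set to zero, let $v'$ be the updated string, and put $u=\hat v_0+\hat v'$. For fixed $s$, the vector $u$ depends only on the new digit.

From the label, form $\ell$ copies of the $b$ indicators of that digit. Each bit of $\omega_u$ is an OR of indicators from one copy. Using the copies equally often gives fan-out $R/\ell=B^{O(1)}$, so we obtain $\omega_u$ with $B^{O(1)}f$ errors. Now compute

$$x_v\ \longmapsto\ \omega_{\hat v_0}\ \longmapsto\ \omega_{\hat v_0}\oplus\omega_u=\omega_{\hat v'}\ \longmapsto\ x_{v'}.$$

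The first and last arrows are binary lookups, the last with Walsh addresses. This circuit is firm on its intended inputs, and its depth and gain are absolute constants. By lemma 5.1 it leaves at most $C_1(e+B^{O(1)}f)$ errors, with $C_1$ absolute.

Append $\lceil\log_2(2C_1)\rceil$ binary lookups of the identity table $x_v\mapsto x_v$. By the proviso, the error count stays below $\alpha R$. Each lookup therefore halves it and adds at most $2f$, which gives the claim. In phases without a new digit, use only the identity lookups. ∎

**Theorem 6.1** *There are an absolute constant $d$, a width $L$ with $B\le L\le G^{O(t)}\sqrt n$, a number $f\ge L/B^{O(1)}$, a word $y_0\in\{0,1\}^L$, and circuits $C_{s,w}$ of depth $d$, width $L$ and gain $B^{O(1)}$, for $s\in\mathbb Z_P$ and $w\in\Gamma^P$, with the following property. Suppose each $y_r$, $r\ge1$, is obtained from $y_{r-1}$ by an $f$-run of $C_{r\bmod P,\ \gamma_{r-P+1}\dots\gamma_r}$. Then each output bit has a fixed group of at least $f$ coordinates such that, in every $y_r$ with $r\ge1$, at least three quarters of the group equal that bit of $o(q^{(r)})$.*

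Proof: Run two engines, in phases $r$ and $r+t-1$ modulo $P$. In every round at least one of them is in a phase between $t-2$ and $2t-3$. Copy its $\ell$ copies of each output bit to the output groups. Let $y_0$ hold the intended contents after round 0, which are defined because the input has been extended by blanks. Pad all circuits to a common depth $d$ and a common width $L=\Theta(R)$.

By lemma 6.3, there is an absolute $c_1$ such that a round, including its copying layers, turns $e$ register errors into at most $e/2+B^{c_1}f$ under the hypotheses of that lemma. Put $E=2B^{c_1}f$. We show by induction that after every round each register has at most $E$ errors and each data field has at most $\mu\ell$.

Apply lemmas 6.1 and 5.1 in phase 0, and lemma 6.2 in the other phases. From the moment the new data field is formed until the end of the round, it has at most

$$\mu\ell/2+B^{c_2}(E+f)$$

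errors, with $c_2$ absolute. Choose $f=\ell/B^{c_3}$ for a large absolute $c_3$. Since $1/\mu=B^{O(1)}$, this bound is at most $\mu\ell$, and the proviso of lemma 6.3 holds. Each register then has at most $E/2+B^{c_1}f=E$ errors, which completes the induction.

The output groups have at most $df\le\ell/4$ errors. The bounds on $L$ and $f$ follow from (5). ∎

## 7 FAULT-TOLERANT DESIGN

### 7.1 Sharing Neurons among Circuits

Separate hardware for each circuit of theorem 6.1 would multiply $k$ by the number of circuits, because the adversary can concentrate on the one in use. We let all circuits share the same neurons and select among them by orthogonal sign patterns. This is code-division multiplexing, which Cheung et al. [4] used to superpose neural models. What matters here is that the norm of the combined matrix does not grow with the number of circuits.

Let $(A_c,\theta_c)$ be at most $\rho$ layers of width $L$ and gain $\Lambda$, where $\rho\ge2$ is a power of two. Choose pairwise orthogonal vectors $\chi_c\in\{\pm1\}^\rho$. A *bank* is an $L\times\rho$ array of neurons. It *holds* $y\in\{0,1\}^L$ if all but at most $k$ of its neurons $(x,r)$ have the value $y_x$. The *carrier* of $c$ is the array $\kappa_{xr}=(1+\chi_c(r))/2$.

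**Lemma 7.1** *Two banks can be joined by a module of $O(L\rho)$ neurons, with fixed parameters of size $O(\Lambda+\rho)$, so that the following holds in every loose run. Suppose the first bank holds $y$ at time $\tau$, and the carrier of $c$ is supplied at times $\tau$ and $\tau+2$ as pair sums with at most $2k$ errors. Then at time $\tau+4$ the second bank holds the result of a $(C_2\Lambda^2k/\rho)$-run of $(A_c,\theta_c)$ on $y$, where $C_2$ is absolute.*

Proof: In the first step, logic gates compute $y_x\wedge\kappa_{xr}$, $y_x\wedge\neg\kappa_{xr}$, $\kappa_{xr}$ and $\neg\kappa_{xr}$ from the inputs at position $(x,r)$. The differences of the first two and of the last two form a vector $s$ with entries in $\{0,\pm1\}$. It equals $(y,\mathbf 1)\otimes\chi_c$ except in $O(k)$ places.

In the second step, $L\rho$ neurons receive the net inputs $2\mathbf As$, where

$$\mathbf A=\sum_{c'}\,[A_{c'},\ \operatorname{diag}\theta_{c'}]\otimes\frac{\chi_{c'}\chi_{c'}^T}{\rho}.$$

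The right-hand factors are projections onto mutually orthogonal lines. Hence $\|\mathbf A\|\le2\Lambda$, and $\mathbf A$ maps $(y,\mathbf 1)\otimes\chi_c$ to $z\otimes\chi_c$, where $z=A_cy+\theta_c$. Only $O(\Lambda^2k)$ entries of $\mathbf As$ differ from those of $z\otimes\chi_c$ by more than $1/2$. In the rows with $|z_x|\ge1$, all but $O(\Lambda^2k)$ neurons therefore output $v_{xr}=[z_x\chi_c(r)>0]$.

The third step computes the pair $v_{xr}\wedge\kappa_{xr}$ and $\neg v_{xr}\wedge\neg\kappa_{xr}$. In those rows the pair sums to $[z_x>0]$, again with $O(\Lambda^2k)$ exceptions.

In the fourth step, every neuron in row $x$ of the second bank is the same logic gate, which tests whether the $\rho$ pair sums of that row total more than $\rho/2$. Let $y'_x$ be the outcome of this test. The bank holds $y'$, including in rows with $|z_x|<1$. If $|z_x|\ge1$ and $y'_x\ne[z_x>0]$, then row $x$ contains at least $\rho/2$ exceptions. There are $O(\Lambda^2k/\rho)$ such rows. ∎

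### 7.2 Real-Time Operation

We can now prove the main result.

**Theorem 7.1** *There is an absolute constant $c$ such that, for all integers $k\ge0$ and $t\ge1$, every DFA with $n$ states and $m$ input symbols has a $k$-tolerant SORNN implementation with*

$$N\le m^{ct}\sqrt n+m^c\,n^{1/t}\,k$$

*neurons. Its weights and biases are integers of absolute value at most $N^c$. It works with either discriminant, and it remains $k$-tolerant under relative perturbations of at most $N^{-c}$ of all weights and biases.*

Proof: We first take $t\ge3$. Put $\lambda=4d$, add a blank $\#$ to $\Sigma$, and let $a_\tau=\#$ for $\tau\le0$. Let $G$ be the least power of two with $G\ge(m+1)^{\lambda+3}$. The alphabet $\Gamma$ consists of the strings of $\lambda$ symbols, padded with further blanks to $G$ letters. The output $o(q)$ lists the bits $[\delta(q,u)\in F]$ for all strings $u$ of $\lambda+3$ symbols, padded with zeros.

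Apply theorem 6.1 and let $\Lambda$ be the gain of its circuits. Let $\rho$ be the least power of two with

$$\rho\ge PG^P\qquad\text{and}\qquad\rho\ge(C_2\Lambda^2+5)k/f.\tag{6}$$

*The ring.* Join $d$ banks in a ring by modules from lemma 7.1. Module $h$, for $0\le h<d$, contains layer $h$ of all $PG^P$ circuits. The word in bank 0 at time $\tau$ is to pass through the circuit with index

$$I(\tau)=\big((\lfloor\tau/\lambda\rfloor+3)\bmod P,\ \ a_{\tau-\lambda P+1}\dots a_\tau\big)$$

and return to bank 0 at time $\tau+\lambda$.

At time $\tau$, module $h$ thus needs the carriers of $I(\tau-4h)$ and $I(\tau-4h-2)$. These are determined by $\tau\bmod\lambda P$ and the last $\lambda(P+1)$ symbols. A DFA with $D=m^{O(t)}$ states maintains this information. Its network from lemma 4.2, the *controller*, supplies all $2d$ carriers with at most $2k$ errors.

By (6) and lemma 7.1, every trip around the ring is an $f$-run of the intended circuit. Each residue class of times modulo $\lambda$ therefore carries its own execution of theorem 6.1. Suppose bank 0 holds $y_0$ at the times $-2\lambda,\dots,-\lambda-1$. Then at every time $\tau\ge-\lambda$ it holds a word whose output groups report $o(q^{(\tau-\lambda)})$.

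*The response.* We remove this delay with three stages of logic gates, in groups of $J=10k+1$ identical neurons.

1. At time $\tau+1$, a group for each string $u$ takes the majority of the corresponding output neurons of bank 0. There are at least $f\rho>4k$ of those, and at most a quarter of them plus $k$ are wrong, so the majority is correct. At the same time the controller supplies, for each string $v$ of $\lambda+1$ symbols, $J$ copies of $[a_{\tau-\lambda+1}\dots a_{\tau+1}=v]$.
2. At time $\tau+2$ there is a new group for each $u=vaa'$. On symbol $a$, its neurons add the group for $u$ and the indicators for $v$, and compare the sum with $3J/2$. On other symbols their weights are zero. The sum is off by at most $k+4k<J/2$, so they compute the intended conjunction.
3. At time $\tau+3$, on symbol $a'$, each of $J$ response neurons adds all groups of stage 2 whose string ends in $a'$, and compares the sum with $J/2$.

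Only one of the groups added in stage 3 matches the actual input. The sum is therefore within $k$ of $J\,[q^{(\tau+3)}\in F]$. At most $k$ response neurons are wrong, so the vote is correct.

*The initial state.* Start the controller in its proper state at time $-2\lambda$, and run the network on blanks with the step discriminant and no faults. Clamp bank 0 to $y_0$ at the first $\lambda$ times. Take the state at time 0 as the initial state, and discard the weights for $\#$. Every loose run continues this preliminary run. Since $\lambda\ge3$, its vote is correct at all times $\tau\ge0$. Thus the network is $k$-safe.

*The size.* There are $O(L\rho+D+GJ)$ neurons. By (6) and theorem 6.1,

$$L\rho\le G^{O(t)}\sqrt n+B^{O(1)}k.$$

Since $G=m^{O(1)}$ and $B\le2Gn^{1/(2t)}$, we obtain

$$N\le m^{O(t)}\sqrt n+m^{O(1)}n^{O(1/t)}k.$$

Replacing $t$ by a sufficiently large constant multiple gives the stated bound for every $t\ge1$. All parameters are $N^{O(1)}$ because $B\le L\le N$. Lemma 3.1 completes the proof. ∎

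**Corollary 7.1** *Fix $m$ and $\varepsilon>0$. With constants depending on them, every DFA with $n$ states has a $k$-tolerant implementation of size*

*(a) $O(\sqrt n)$ if $k\le n^{1/2-\varepsilon}$;*

*(b) $O(k)$ if $k\ge n^{1/2+\varepsilon}$;*

*(c) $(\sqrt n+k)\,2^{O(\sqrt{\log n})}$ for every $k$.*

*For growing alphabets with $m=n^{o(1)}$, size $(\sqrt n+k)\,n^{o(1)}$ suffices.*

Proof: For (a), take $t=\lceil1/\varepsilon\rceil$. For (b) and large $n$, take $t=\lfloor\varepsilon\log n/(c\log m)\rfloor$. Then $m^{ct}\le n^\varepsilon$ and $n^{1/t}\le m^{2c/\varepsilon}$. For the remaining claims, take $t=\lceil\sqrt{\log n/\log m}\,\rceil$. ∎

## 8 LIMITS OF FAULT-TOLERANT DESIGNS

Let $\nu(n,m,k)$ be the least $N$ such that every DFA with $n$ states and $m$ symbols has a $k$-tolerant implementation with at most $N$ neurons and integer parameters bounded by $N^c$. Here $c$ is the constant of theorem 7.1, or any larger constant. The square-root lower bound below is the known counting argument [1, 9].

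**Theorem 8.1** *For fixed $m$, we have $\nu(n,m,k)=\Omega(\sqrt n+k)$. Consequently, for fixed $m$ and $\varepsilon>0$,*

$$\nu(n,m,k)=\Theta(\sqrt n+k)\qquad\text{if }k\le n^{1/2-\varepsilon}\text{ or }k\ge n^{1/2+\varepsilon}.$$

Proof: Take $Q=\mathbb Z_n$, with 0 as the start state and the only accepting state. Let one symbol add 1, let a second apply an arbitrary map $Q\to Q$, and let the others be blank. Different maps give different languages, so there are $n^n$ languages. There are only $2^{O(mN^2\log(2N))}$ networks of the permitted kind, which gives $N=\Omega(\sqrt n)$. Also $N>k$, since otherwise all neurons could be stuck at zero. The upper bounds are in corollary 7.1. ∎

The bound in theorem 7.1 depends on the alphabet, whereas that in theorem 4.1 does not. Some dependence is necessary.

**Theorem 8.2** *For every $n\ge2$ there is a DFA with $n$ states and $n+2^n$ symbols whose $k$-tolerant implementations need $\Omega((nk^2/\log n)^{1/3})$ neurons, even with arbitrary real weights.*

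Proof: For each state $q$, include a symbol that resets the DFA to $q$. For each $\varphi\in\{\pm1\}^Q$, include a symbol $a_\varphi$ that sends $q$ to an accepting state exactly when $\varphi(q)=1$.

Let $S_q\in\mathbb R^N$ be the fault-free network state after the single symbol that resets to $q$. On reading $a_\varphi$ next, response neuron $i$ casts a vote $v_i(q)\in\{\pm1\}$, determined by whether an affine function of $S_q$ is positive. Overwriting $k$ votes must not change the verdict, so $\varphi(q)\sum_iv_i(q)\ge2k$. Averaging over $q$ shows that some $i$ satisfies

$$\frac1n\sum_q\varphi(q)v_i(q)\ge\frac{2k}{N}.\tag{7}$$

By Sauer's lemma, half-spaces induce at most $(n+1)^{N+1}$ sign patterns on the points $S_q$. By Hoeffding's inequality, a fixed pattern satisfies (7) for at most a fraction $\exp(-2nk^2/N^2)$ of all $\varphi$. Hence $(N+1)\ln(n+1)\ge2nk^2/N^2$. ∎

For example, $k=\lfloor n^{2/5}\rfloor$ faults can force $n^{3/5-o(1)}$ neurons over a large alphabet, although $O(\sqrt n)$ suffice over any fixed one.

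## 9 SUMMARY

Tolerance to neuron and weight faults does not require replicating a neural DFA. Table 1 compares the designs.

| design | alphabet | faults | neurons |
|---|---|---|---|
| orthogonal codes [12] | any | $k$ permanent, stuck at zero | $(k+1)(n+1)$ |
| [8, 9], with constant delay | binary | none | $O(\sqrt n)$ |
| the same, replicated | binary | $k$ permanent | $O(k\sqrt n)$ |
| theorem 4.1 | any | $k$ per step | $O(n+k)$ |
| corollary 7.1(a) | fixed | $k\le n^{1/2-\varepsilon}$ per step | $\Theta(\sqrt n)$ |
| corollary 7.1(b) | fixed | $k\ge n^{1/2+\varepsilon}$ per step | $\Theta(k)$ |
| corollary 7.1(c) | fixed | any $k$ per step | $(\sqrt n+k)2^{O(\sqrt{\log n})}$ |

Table 1: **Size and Tolerance of Neural DFAs.** The lower bound in the entry $\Theta(\sqrt n)$ assumes polynomially bounded integer weights.

We have optimized only the number of neurons. Our networks are densely connected, their codes are chosen at random, and the constants in theorem 7.1 are very large. The guaranteed tolerance to weight perturbation is inverse polynomial, whereas the sparse networks of [12] tolerate a constant relative perturbation.

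Two gaps remain. For fixed alphabets and $k=n^{1/2+o(1)}$, we have not determined whether the factor $2^{O(\sqrt{\log n})}$ can be removed. In particular, we do not know whether $O(\sqrt n)$ neurons can survive the failure of a constant fraction of them at every step. For unrestricted alphabets and $k$ much smaller than $n$, theorems 4.1 and 8.2 do not match.
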